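\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\tow}{\operatorname{tow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{How Many Classifiers Does a Vote Need?\\
Sharp Bounds in the Dataset-Level Geometric Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Geometric models of ensembles have suggested two answers to the question of how many classifiers a vote needs: the number $p$ of classes, and the dimension $np$ of the space formed by a dataset of $n$ instances. Both come from arguments about Euclidean distance. We answer the question for classification accuracy, in the worst case. Let $W(n,p)$ and $M(n,p)$ be the smallest sizes to which every weighted vote and every unweighted vote, respectively, can be pruned without losing accuracy. We prove that
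\[
W(n,p)=(1-o(1))\,n(p-1),\qquad M(n,p)=n^{(1/2+o(1))\,n(p-1)}
\]
whenever $n\to\infty$ and $\log^*p=o(n)$. For larger $p$ the dimension stops being the answer. Both quantities are bounded in terms of $n$ alone, and the best such bound is a tower of twos of height $n/3+O(1)$. We also show that for $p\le n$ a weighted vote can need $\Omega(np)$ members even when a small constant loss of accuracy is allowed.
\end{abstract}

\section{Introduction}

Large ensembles are expensive, and many of their members can often be removed at no cost. This observation is known as ``many could be better than all'' \citep{Zhou02}. It leaves open how far pruning can be guaranteed to go.

Two answers have been drawn from geometry. \citet{Bonab19} represent the outputs for one instance in a space of dimension $p$, the number of classes, and propose $p$ as the ideal size of a weighted vote. \citet{Wu21} disagree. They represent all $n$ instances in one space of dimension $np$, which has room for many more useful classifiers. Their theorems concern Euclidean distance, and they use experiments to argue that the conclusions carry over to accuracy.

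For accuracy, counting dimensions does not settle the matter. A pruned ensemble has to keep only the winning classes, and it may change all the scores. On a single instance, one classifier that votes for the true class is enough, whatever $p$ is. This leads to the following questions.

\begin{enumerate}
\item How many members can a weighted majority vote need in order to keep its accuracy?
\item Above what size does every majority vote contain a smaller one that is at least as accurate?
\item Do these sizes keep growing with the number of classes?
\item Do they collapse when a small loss of accuracy is accepted?
\end{enumerate}

We answer these questions for classifiers that output a class label. Over a very wide range of $p$, the first size is asymptotic to $n(p-1)$ and the second is $n^{(1/2+o(1))n(p-1)}$ (Theorems 3 and 4). The answer to the third question is no. Both sizes have a maximum over $p$, which is a tower of height $n/3+O(1)$ (Theorems 1, 2 and 4). The answer to the fourth is also no (Theorem 5).

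Section 2 reviews earlier work. Section 3 sets up the framework and proves the results, first for majority voting and then for weighted majority voting. Section 4 returns to the questions, and Section 5 concludes.

\section{Related work}

\citet{Margineantu97} and \citet{Zhou02} showed that selected members can match or beat a whole ensemble. \citet{Mattei25} study how average performance changes as members are added, and find that convex losses and classification error behave differently. These works do not determine how many members may have to be kept.

\citet{Emine25} and \citet{Akkerman26} compute sparse weightings that preserve the predictions of an ensemble. Their programs have one constraint for each instance and each competing class. The upper bound $n(p-1)$ for weighted votes follows from such a formulation by Carath\'eodory's theorem, and we do not claim it as new. Our contribution for weighted votes is the matching lower bound and the behavior for large $p$.

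The sampling argument of \citet{Schapire98} shows that $O(\gamma^{-2}\log(np))$ members suffice if the true class always leads by a fraction $\gamma$ of the total vote. We make no assumption on the margins.

With two classes, a vote is a threshold gate. \citet{Hastad94} constructed gates that need integer weights of size $n^{(1/2+o(1))n}$, and \citet{Alon97} extended the construction to ill-conditioned $0/1$ matrices. The case $p=2$ of our Theorem 3 is essentially their result. We use their matrices as a building block and chain $p-1$ copies together. \citet{Podolskii09} used a related chaining idea for polynomial threshold functions. The new difficulty with many classes is that all the inequalities of one instance share the same winner.

Our tower construction uses the unit fraction recursion of \citet{Sylvester80} together with fractional matchings of hypergraphs. \citet{Chung88} showed that the fractional matching number of a hypergraph of rank three can have any rational fractional part. Lemma 4 is a tripartite construction of this kind with controlled size. The facts that we use about linear programs, integer cones and total unimodularity can be found in \citet{Schrijver86}. To our knowledge, the sharp bounds for $p\ge3$ and the existence of any bound independent of $p$ are new.

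\section{The geometric framework}

\begin{table}[ht]
\caption{Main notation}
\begin{center}
\begin{tabular}{|ll|}\hline
Symbol & Meaning\\ \hline
$n$, $p$ & Numbers of instances and of classes\\
$v$, $o$ & The votes of one classifier; the true labels\\
$S(v)$ & The point that represents $v$\\
$\ell_{ic}$ & Total weight voting for class $c$ on instance $i$\\
$A$ & The margin matrix\\
$M(n,p)$, $W(n,p)$ & Guaranteed pruning sizes (Definition 1)\\
$\tow(h)$ & $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$\\
$\log^*p$ & The least $h$ with $\tow(h)\ge p$\\ \hline
\end{tabular}
\end{center}
\end{table}

Write $[p]=\{1,\dots,p\}$, where $p\ge2$. Logarithms are to base two. On a dataset of $n$ instances, a classifier is described by its \emph{pattern} $v\in[p]^n$, and the true labels form a pattern $o$. Following \citet{Wu21}, we represent $v$ by the point $S(v)\in\R^{n\times p}$ whose entry $(i,c)$ is $1$ if $v_i=c$ and $0$ otherwise. An \emph{ensemble} is a finite list of patterns. Repetitions are allowed, since different classifiers may agree on the dataset.

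Given weights on the members, the \emph{load} $\ell_{ic}$ is the total weight of those that vote for $c$ on instance $i$. The \emph{margins} of instance $i$ are the numbers $\ell_{io_i}-\ell_{ic}$ for $c\ne o_i$. The instance is \emph{correct} if all its margins are positive, so a tie counts as an error. A weighting is \emph{perfect} if all instances are correct. Majority voting gives weight $1$ to every member, and an ensemble is called perfect if this weighting is perfect.

Let $A$ be the matrix whose column $v$ lists the margins of the single pattern $v$. A weight vector $w$ has margins $Aw$. The column of $o$ is the all-ones vector $\one$.

\head{Definition 1 (Pruning sizes).}
$M(n,p)$ is the least $k$ such that every ensemble has a subensemble of at most $k$ members whose majority vote is at least as accurate. $W(n,p)$ is the least $k$ such that every nonnegative weighting of an ensemble can be replaced by a nonnegative weighting that has at most $k$ nonzero weights and is at least as accurate.

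\head{Definition 2 (Rigidity).}
A perfect ensemble is \emph{$K$-rigid} if every perfect weighting of its members by integers, of any signs, satisfies $\sum_v|w_v|\ge K$.

\medskip
A $K$-rigid ensemble shows that $M(n,p)\ge K$. It remains $K$-rigid if we repeat instances or add unused classes. Note also that any nonnegative weighting can be turned into an ensemble without losing a correct instance: perturb the weights to rationals, clear denominators, and use the results as multiplicities.

\head{Example 1.}
Let $n=2$, $p=3$ and $o=(1,1)$. Take two copies of $(1,2)$, two of $(1,3)$ and three of $(2,1)$. Multiplicities $x,y,z$ of these patterns are perfect exactly when $x+y>z>\max(x,y)$. In integers this forces $x,y\ge2$ and $z\ge3$, so majority voting needs all seven members. A weighted vote needs only three. \done

\subsection{Majority voting}

We begin with upper bounds. In the first two lemmas, instance $i$ has its own number $p_i\ge2$ of classes. Then $A$ has $d=\sum_i(p_i-1)$ rows and $Q=\prod_ip_i$ columns. Put $\rho=p_1+\dots+p_{n-2}$, which is zero if $n\le2$.

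\head{Lemma 1.}
Every $r\times r$ minor of $A$ has absolute value at most $Q\min(n^{r/2},d^{\rho})$.

Proof: Write $A=FS$, where the columns of $S$ are the points $S(v)$ and the rows of $F$ are the differences of unit vectors $e_{io_i}-e_{ic}$. Choose $r$ rows of $F$, of which $r_i$ belong to instance $i$. These $r_i$ rows are supported on at most $r_i+1\le p_i$ columns. Hence the chosen rows have at most $\prod_i(r_i+1)\le Q$ nonzero maximal minors, each equal to $\pm1$. By the Cauchy--Binet formula, it remains to bound the $r\times r$ minors of $S$.

Each column of $S$ has $n$ ones, so Hadamard's inequality gives $n^{r/2}$. Alternatively, expand the minor along its rows from the first $n-2$ instances. There are at most $\rho$ such rows, so this produces at most $d^\rho$ terms. Each term is, up to sign, a minor taken from the last two instances. Their rows form the incidence matrix of a bipartite multigraph, which is totally unimodular. Each term is therefore $0$ or $\pm1$. \done

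\head{Lemma 2.}
Suppose that all minors of $A$ have absolute value at most $\Delta$, where $\Delta\ge1$. Every perfect ensemble can be partitioned into one perfect part and some parts with nonnegative margins, so that each part has at most $2Q^2\Delta$ members.

Proof: This is the standard decomposition in an integer cone. Consider the pointed cone
\[
\mathcal C=\{(u,z)\in\R^Q\times\R:\ u\ge0,\ z\ge0,\ Au\ge z\one\}.
\]
By Cramer's rule, each extreme ray has an integer generator whose nonzero entries are absolute values of minors of $(A\mid\one)$, the empty minor being $1$. These are at most $\Delta$, because $\one$ is a column of $A$.

If $u$ lists the multiplicities in the ensemble, then $(u,1)\in\mathcal C$. By Carath\'eodory's theorem, $(u,1)=\sum_l\lambda_l(g_l,z_l)$ with $\lambda_l\ge0$ and at most $Q+1$ generators. If $z_l\ge1$, then $\lambda_l\le1$. If $z_l=0$, split off $\lfloor\lambda_l\rfloor$ copies of $g_l$. Each copy has nonnegative margins and at most $Q\Delta$ members. What remains is an integer point of $\mathcal C$ with $z=1$ and all coefficients at most $1$. It is a perfect part with at most $(Q+1)Q\Delta$ members. \done

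\head{Theorem 1.}
For all $n\ge1$ and $p\ge2$,
\[
M(n,p)\le 2p^{3n}n^{n(p-1)/2}
\qquad\text{and}\qquad
M(n,p)\le\tow(\lfloor n/3\rfloor+6).
\]

Proof: Discard the instances that the ensemble gets wrong. If none is left, there is nothing to prove. Both bounds are nondecreasing in $n$, so we may assume that the ensemble is perfect. The first bound is then the size bound for the perfect part in Lemma 2, with $Q=p^n$ and $\Delta=p^nn^{n(p-1)/2}$.

For the second bound, pass to a minimal perfect subensemble and let $m$ be its size. Let $t_i$ be the number of its members that are right on instance $i$. Order the instances so that $t_1\ge\dots\ge t_n$, and put $t_{n+1}=1$. With $x_0=1$ and $x_i=m/t_i$, we have $x_0\le x_1\le\dots\le x_{n+1}=m$.

\emph{Step 1: merging classes.} On instance $i$, repeatedly merge two wrong classes whose combined load is less than $t_i$. The ensemble stays perfect. Any subensemble that is correct on the merged instance is also correct on the original one. At the end, all wrong classes but at most one have load at least $t_i/2$. The number of classes is then
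\[
p_i\le2+2(m-t_i)/t_i=2x_i.
\]
Let $h_j=2Q^3d^\rho$, with $Q,d,\rho$ computed for the first $j$ merged instances, and let $h_0=1$.

\emph{Step 2: using minimality.} Fix $0\le j\le n$. Partition the ensemble by Lemma 2, applied to the first $j$ merged instances. By Lemma 1, the parts have size at most $h_j$. For $j=0$, use singletons and no perfect part.

Consider a part other than the perfect one. Deleting it leaves the first $j$ instances correct. If none of its members were right on a later instance, deleting it would leave the later instances correct too, contrary to minimality. So there are at most $t_{j+1}+\dots+t_n$ such parts, and
\[
m\le h_j(t_{j+1}+\dots+t_{n+1}),
\qquad\text{that is,}\qquad
1\le h_j\sum_{i=j+1}^{n+1}\frac1{x_i}.
\]
Consequently some $i$ with $j<i\le n+1$ satisfies $x_i\le2^ih_j$. Fix such an $i$ and call it the \emph{successor} of $j$.

\emph{Step 3: one exponential for three instances.} Put $y_i=2(i+2)x_i$. This sequence is increasing and $y_0=4$. Let $0\le a\le j\le\min(a+2,n)$. For the first $j$ instances we have $Q\le y_j^j$, $d\le y_j$, $\rho\le y_a$ and $j\le y_a/2$. Therefore $h_j\le y_j^{3y_a}$, and the successor $i$ of $j$ satisfies
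\[
\log y_i\le4i+3y_a\log y_j\le4i\,y_a\log y_j.
\]
Starting from $a\le n$, take successors until the first index $b$ with $b\ge a+3$ or $b=n+1$. There are at most three steps, each starting at an index at most $a+2$. Hence
\begin{equation}\label{eq:round}
\log y_b\le(4b\,y_a)^3\log y_a\le(4b)^3y_a^4.
\end{equation}

Define $T_0=20$ and $T_{k+1}=2^{T_k^7}$, so that $T_k\ge4(3k+5)$. Suppose that $y_a\le T_{\lfloor a/3\rfloor}$, as holds for $a=0$. Put $k=\max(\lfloor a/3\rfloor,\lfloor b/3\rfloor-1)$. Then $y_a\le T_k$ and $4b\le T_k$, so (\ref{eq:round}) gives $y_b\le T_{k+1}$. If $b\le n$, then $b\ge a+3$ and $k+1=\lfloor b/3\rfloor$, and we repeat the argument from $b$. On reaching $b=n+1$ we obtain $m\le T_{\lfloor n/3\rfloor+1}$. Finally, $8T_0^7\le\tow(5)$ and $8T_{k+1}^7\le2^{8T_k^7}$, so $T_k\le\tow(k+5)$. \done

The second bound does not involve $p$. The factor $1/3$ arises because two instances are exempt from the exponent $\rho$ in Lemma 1. We now show that this factor is correct.

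A \emph{gadget} is a nonempty set of patterns, on some set of instances, that never vote for a true class. Its \emph{capacity} $\nu$ is the largest total weight of a nonnegative weighting with all loads at most $1$. Its \emph{share} is $1/(1+\nu)$, a rational number at most $1/2$. By linear programming duality, $\nu$ is also the least total of nonnegative \emph{prices} on the wrong pairs $(i,c)$ such that the votes of each pattern cost at least $1$ in all.

\head{Lemma 3.}
Let $G_1,\dots,G_h$, with $h\ge2$, be gadgets on disjoint sets of instances. If their shares satisfy $s_1+\dots+s_h=1-\eta$ with $\eta>0$, then there is a $(1/\eta)$-rigid ensemble on the union of these instances.

Proof: For $G_j$, choose an optimal weighting $f_j$ and optimal prices, both of total $\nu_j$. Discard the patterns of weight zero. By complementary slackness, every remaining pattern costs exactly $1$.

Let $Z_j$ be the set of patterns that are right on all instances of $G_j$ and follow a remaining pattern of $G_l$ on the instances of each other $G_l$. Give $Z_j$ total weight $\sigma_j=s_j+\eta/h$, spread according to the product of the distributions $f_l/\nu_l$ for $l\ne j$. On an instance of $G_j$, the true class has load $\sigma_j$, and each wrong class has load at most $(1-\sigma_j)/\nu_j<\sigma_j$. This gives a perfect ensemble.

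Take any perfect integer weighting. Let its weights sum to $k$, and to $k_j$ on $Z_j$. Every wrong load on the instances of $G_j$ is at most $k_j-1$. Multiplying by the prices and adding gives $k-k_j\le\nu_j(k_j-1)$. Equivalently, $k_j\ge s_jk+1-s_j$. Summing over $j$ yields $\eta k\ge\sum_j(1-s_j)\ge1$. \done

We therefore want shares whose sum is just below $1$. Three instances allow a capacity that is exponentially close to an integer.

\head{Lemma 4.}
Let $k_1,\dots,k_s$ be positive integers with sum $q$ and product $D$. There is a gadget on three instances, with $q+1$ wrong classes on each, whose capacity is $q+1/D$.

Proof: Put $D_l=k_1\cdots k_l$ and $D_0=1$. For $l\in[s]$ and $j\in[k_l]$, the first instance has a class $\alpha_{lj}$ and the second has a class $\beta_{lj}$. The third has classes $\gamma_1,\dots,\gamma_{s+1}$. Each $*$ below denotes a new class used only there. The patterns and their weights are
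\[
\begin{array}{lll}
(\alpha_{lj},\beta_{lj},\gamma_l) & \text{for } j\le k_l, & \text{weight } 1/D_l,\\
(\alpha_{l,j+1},\beta_{lj},*) & \text{for } j<k_l, & \text{weight } 1-1/D_l,\\
(\alpha_{l1},\beta_{lk_l},\gamma_{l+1}), & & \text{weight } 1-1/D_l,\\
(*,*,\gamma_{s+1}), & & \text{weight } 1/D.
\end{array}
\]
Each instance has $q+1$ wrong classes. Every named class has load exactly $1$, the others have load at most $1$, and the total weight is $q+1/D$.

Give $\alpha_{lj}$ the price $(j-1)D_{l-1}/D$, give $\beta_{lj}$ the price $1-jD_{l-1}/D$, and give $\gamma_l$ the price $D_{l-1}/D$. The other classes are free. All prices are nonnegative, every pattern costs exactly $1$, and every class with a positive price has load $1$. By complementary slackness, the weighting is optimal. \done

Call an integer $N\ge2$ \emph{reachable with $k$ instances} if there are gadgets on $k$ instances in all, each with at most $N$ classes including the true one, whose shares sum to $1-1/N$. A gadget on one instance that uses $q$ wrong classes has capacity $q$. Together with Lemma 4, this gives three rules.

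\begin{itemize}
\item[(R1)] $N$ is reachable with $N-1$ instances, each of share $1/N$.
\item[(R2)] If $N$ is reachable, then $N(N+1)$ is reachable with one more instance, of share $1/(N+1)$.
\item[(R3)] Let $N$ be reachable and let $D$ be a product of positive integers with sum at most $N-1$. Then $N(ND+1)$ is reachable with three more instances.
\end{itemize}
For (R3), add factors equal to $1$ until the sum is $N-1$. The gadget of Lemma 4 then has $N+1$ classes including the true one, and
\[
\frac1N-\frac1{N+1/D}=\frac1{N(ND+1)}.
\]

\head{Theorem 2.}
Let $n\ge4$ and $h=\lfloor(n-1)/3\rfloor$. For some $N\ge2\tow(h-1)$, there is a $2^{N/2}$-rigid ensemble on $n$ instances and $N+1$ classes. Consequently
\[
\tow(\lfloor(n-1)/3\rfloor)\le\max_pM(n,p)\le\tow(\lfloor n/3\rfloor+6).
\]

Proof: Start from $N_0=2$, which is reachable with one instance. Apply (R3) $h$ times, using $D=2^{\lfloor(N_j-1)/2\rfloor}$ to pass from $N_j$ to $N_{j+1}$. Then
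\[
N_{j+1}\ge N_j^2\,2^{N_j/2-1}\ge2\cdot2^{N_j/2},
\]
so $N_j\ge2\tow(j)$. The gadgets use $1+3h\le n$ instances and at most $N_{h-1}+1$ classes. Lemma 3 gives an $N_h$-rigid ensemble, and we take $N=N_{h-1}$. The upper bound is Theorem 1. \done

\head{Example 2.}
Rules (R1) and (R2) reach $2,6,42,1806$ with four instances. Apply (R3) with $D=2\cdot3^{601}$, whose factors sum to $1805$. The result is $1806(1806D+1)>10^{293}$. So on seven instances with $1807$ classes there is a perfect majority vote in which every perfect subensemble has more than $10^{293}$ members. \done

We next show that the first bound of Theorem 1 has the right exponent. This takes two lemmas.

\head{Lemma 5.}
As the integer $X$ tends to infinity, some $N$ with $(1-o(1))X\le N\le X$ is reachable with $3\log^*X+O(1)$ instances.

Proof: We construct a reachable $N\in[X/2,X]$ for every $X\ge2$ by recursion. Up to a large constant $X_0$, use (R1). For $X>X_0$, put $\lambda=\lceil\log X\rceil$ and let $N'\in[\lambda^2/2,\lambda^2]$ be the number constructed for $\lambda^2<X$.

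Let $D'=\lfloor(X-N')/N'^2\rfloor$, which is at least $\lambda$. Choose $s\ge0$ with $\lambda2^s\le D'<\lambda2^{s+1}$, and put $u=\lfloor D'/2^s\rfloor$ and $D=u2^s$. Then $(1-1/\lambda)D'\le D\le D'$ and $u+2s\le4\lambda\le N'-1$. Rule (R3) reaches $N=N'(N'D+1)$, and
\[
X\ge N\ge(1-1/\lambda)(X-N'-N'^2)\ge(1-2/\lambda)X.
\]
If $X_0<X\le T^3$, then $\lambda^2\le(\log T)^3$. The recursion therefore has depth at most $\log^*X$, and each level adds three instances. \done

For the next lemma, consider $k$ instances and $P$ classes $0,\dots,P-1$, with no true labels yet. Let $V$ be the space of real $k\times P$ matrices whose rows sum to zero. Subtracting $1/P$ from every entry of $S(v)$ gives a point $\phi(v)\in V$. For $Y\in V$, write
\[
Y(v)=\langle Y,\phi(v)\rangle=\sum_iY_{iv_i}.
\]
Let $\Lambda_k$ be the largest absolute value of an entry in the inverse of an invertible $0/1$ matrix of order $k-2$. The theorem of \citet{Alon97} states that this maximum is $r^{(1/2+o(1))r}$ for matrices of order $r$. Hence
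\begin{equation}\label{eq:AV}
\Lambda_k=k^{(1/2+o(1))k}.
\end{equation}

\head{Lemma 6.}
Let $k\ge3$ and $P\ge2$. There are $Y\in V$ with $\max_{i,c}|Y_{ic}|=1$, a set $E$ of at most $2kP$ patterns that includes the constant patterns, and a pattern $a\in E$, such that:
\begin{enumerate}
\item[(i)] $Y(v)=0$ for all $v\in E\setminus\{a\}$, and $0<Y(a)\le2\Lambda_k^{-(P-1)}$;
\item[(ii)] every $x\in V$ with $\langle Y,x\rangle\ge0$ is a nonnegative combination of the points $\phi(v)$, $v\in E$.
\end{enumerate}

Proof: Choose a $0/1$ matrix $B$ of order $k-2$ with $|(B^{-1})_{11}|=\Lambda_k$. Consider the following equations in $g\in\R^k$:
\[
B(g_1,\dots,g_{k-2})^{\mathsf T}+g_{k-1}e_1=0,\qquad g_1+\dots+g_k=0.
\]
They say that $g$ sums to zero over certain sets $I_1,\dots,I_{k-2}$ and over $[k]$. Their solutions are the multiples of one vector $g$, which has $g_{k-1}=1$ and $|g_1|=\Lambda_k$.

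For even $c$, put $g^c=g$, $I^c_l=I_l$ and $i_c=1$. For odd $c$, obtain $g^c$ and $I^c_l$ by exchanging coordinates $1$ and $k-1$, and put $i_c=k-1$. Then $|g^c_{i_c}|=\Lambda_k$ and $g^{c+1}_{i_c}=1$.

Let $[I;c,c']$ be the pattern that votes $c$ on $I$ and $c'$ elsewhere. Let $E_0$ consist of the constant patterns $\bar c$, the patterns
\[
[I^c_l;c,0]\quad(1\le c\le P-1,\ 1\le l\le k-2),\qquad
[\{i_c\};c,c+1]\quad(1\le c\le P-2),
\]
and the mirror image $[I;c',c]$ of each listed pattern $[I;c,c']$. We have $\sum_c\phi(\bar c)=0$ and
\[
\phi([I;c,c'])+\phi([I;c',c])=\phi(\bar c)+\phi(\bar c').
\]
So the cone generated by $\phi(E_0)$ contains the negative of each generator and is a linear subspace $V_0$.

We compute its orthogonal complement in $V$. For $Y\in V$,
\[
Y([I;c,c'])=Y(\bar c')+\sum_{i\in I}(Y_{ic}-Y_{ic'}).
\]
Thus $Y\perp V_0$ exactly when every column of $Y$ sums to zero and there are numbers $\lambda_c$ with
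\[
Y_{\cdot c}-Y_{\cdot0}=\lambda_cg^c\quad(1\le c\le P-1),\qquad
\lambda_{c+1}=\lambda_cg^c_{i_c}\quad(1\le c\le P-2).
\]
Each value of $\lambda_1$ determines the other $\lambda_c$ and then a unique $Y\in V$, with $Y_{\cdot0}=-\frac1P\sum_c\lambda_cg^c$. Its columns do sum to zero. So $V_0$ is a hyperplane of $V$.

Scale its normal $Y$ so that $\lambda_1>0$ and $\max|Y_{ic}|=1$. The vector $Y_{\cdot,P-1}-Y_{\cdot0}$ has an entry of absolute value $\lambda_1\Lambda_k^{P-1}$, which must be at most $2$. The pattern $a=[\{i_0\};1,0]$ has $Y(a)=\lambda_1$. The set $E=E_0\cup\{a\}$ has all the required properties. \done

\head{Theorem 3.}
Let $n\to\infty$ and let $p=p(n)\ge2$ satisfy $\log^*p=o(n)$. There is an $n^{(1/2-o(1))n(p-1)}$-rigid ensemble on $n$ instances and $p$ classes. Consequently
\[
M(n,p)=n^{(1/2+o(1))\,n(p-1)}.
\]

Proof: The upper bound follows from Theorem 1, since $\log p\le p-1$. For the construction we use Lemma 6 in two ways. Let $b^-$ and $b^+$ be patterns that select a smallest and a largest entry, respectively, in each row of $Y$. The rows sum to zero and some entry has absolute value $1$. Hence $Y(b^-)\le-1/P$ and $Y(b^+)\ge1/P$.

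\emph{Case 1: $p\le\log n$.} Put $L=\lceil n^{3/4}\rceil$, $k=n-2L$ and $P=p$. Apply Lemma 6 and write $b=b^-$. Note that $b\notin E$, as $Y(b)<0$.

Choose the true labels $o$ of the first $k$ instances independently and uniformly, and let $R(v)$ be the number of these instances on which $v$ is right. By Hoeffding's inequality and a union bound, we can fix $o$ so that $|R(v)-k/p|\le n^{0.6}$ for all $v\in E\cup\{b\}$. The margins of $v$ on these instances sum to $U(v)=pR(v)-k$. Define the integers
\[
\kappa(v)=-2p\,U(v)\quad(v\in E),\qquad\kappa(b)=1-2p\,U(b).
\]
For large $n$, all of them have absolute value at most $L$. Extend each $v$ to the last $2L$ instances in all ways that are right on exactly $L+\kappa(v)$ of them and vote for one fixed wrong class on the others.

For a weighting of the extended patterns, let $w_v$ be the total weight of the extensions of $v$. Let $\Sigma=\sum_vw_vU(v)$ be the sum of all margins on the first $k$ instances. On the last $2L$ instances, the margins against the fixed wrong class sum to
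\begin{equation}\label{eq:pad}
2\sum_vw_v\kappa(v)=2(w_b-2p\Sigma).
\end{equation}

A perfect nonnegative weighting exists. Choose $w_b>2pk(p-1)$ so large that $Y(o)-w_bY(b)\ge0$. By Lemma 6(ii), there are $w_v\ge0$ for $v\in E$ such that $\sum_{v\in E\cup\{b\}}w_v\phi(v)=\phi(o)$. All margins on the first $k$ instances then equal $1$, so $\Sigma=k(p-1)$ and (\ref{eq:pad}) is positive. Spread each $w_v$ equally over the extensions of $v$. By symmetry, each of the last $2L$ instances is correct. This gives a perfect ensemble.

Now take any perfect integer weighting. Then $\Sigma\ge1$, and $w_b>2p\Sigma$ by (\ref{eq:pad}). Since the rows of $Y$ sum to zero,
\[
w_aY(a)+w_bY(b)=\sum_{i\le k}\sum_cY_{ic}(\ell_{ic}-\ell_{io_i})\ge-\Sigma.
\]
As $w_bY(b)<-2\Sigma$, we get $w_aY(a)>\Sigma\ge1$. The ensemble is $\frac12\Lambda_k^{p-1}$-rigid. Since $k\sim n$, (\ref{eq:AV}) completes this case.

\emph{Case 2: $p>\log n$.} By Lemma 5, some $N$ with $(1-o(1))p\le N\le p-1$ is reachable with $n_0=o(n)$ instances. Apply Lemma 6 with $k=n-n_0$ and $P=N-1$, and write $b=b^+$. We build one more gadget, with capacity slightly above $P$.

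Declare all $P$ classes wrong. On each instance $i$, add a true class and a wrong \emph{twin} of class $b_i$. This makes $P+2\le p$ classes. For $v\in E$, obtain $v'$ by moving every vote for $b_i$ to its twin. Let $\nu$ be the capacity of the gadget formed by all these $v$ and $v'$.

Give $(i,c)$ the price $Y_{ib_i}-Y_{ic}\ge0$, and make the twins free. The prices total $PY(b)$. Both $v$ and $v'$ cost $Y(b)-Y(v)\ge Y(b)-Y(a)$. For large $n$ we have $PY(a)\le1/2$, so
\[
\nu\le\frac{PY(b)}{Y(b)-Y(a)}\le\frac{P}{1-PY(a)}\le P+2P^2Y(a).
\]

On the other hand, Lemma 6(ii) gives $\phi(b)=\sum_{v\in E}u_v\phi(v)$ with $u_v\ge0$. For small $\varepsilon>0$, use the weights $\varepsilon u_v$ and add $1+\varepsilon(1-\sum_vu_v)/P$ to the weight of each constant pattern. The load of $b_i$ is then $1+\varepsilon$, the other $P-1$ loads are $1$, and the total weight is $P+\varepsilon$. Dividing each weight equally between $v$ and $v'$ brings all loads to at most $1$. Hence $\nu>P$.

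Combine this gadget with those that reach $N$. The shares sum to $1-\eta$, where
\[
0<\eta=\frac1N-\frac1{1+\nu}\le\frac{\nu-P}{N^2}\le2Y(a)\le4\Lambda_k^{-(P-1)}.
\]
Since $k\sim n$ and $P-1\sim p-1$, Lemma 3 and (\ref{eq:AV}) complete the proof. \done

The hypothesis allows, for example, any $p\le2^{2^n}$. Some such hypothesis is necessary: by Theorem 1, the formula is false once $\log^*p$ exceeds $n/3$ by a large constant.

\subsection{Weighted majority voting}

Rigidity also gives lower bounds for weighted votes. The reason is that a vote with few members can always be realized with fairly small integer weights.

\head{Theorem 4.}
For all $n$ and $p$, we have $W(n,p)\le\min\{n(p-1),M(n,p)\}$. If $n\to\infty$ and $\log^*p=o(n)$, then
\[
W(n,p)=(1-o(1))\,n(p-1).
\]
For all large $n$,
\[
\tow(\lfloor n/3\rfloor-3)\le\max_pW(n,p)\le\tow(\lfloor n/3\rfloor+6).
\]
Both lower bounds hold even if the pruned vote may use negative weights.

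Proof: The margin vector $Aw$ lies in $\R^{n(p-1)}$. By Carath\'eodory's theorem, it is a nonnegative combination of the columns of at most $n(p-1)$ members. Turning weights into multiplicities and then pruning shows that $W(n,p)\le M(n,p)$. With Theorem 1, this proves all the upper bounds.

Suppose that a $K$-rigid ensemble has a perfect real weighting with $r$ nonzero weights. Let $A'$ consist of a maximal independent set of the corresponding columns of $A$, say $r'\le r$ of them. The polyhedron $\{u:A'u\ge\one\}$ is nonempty and contains no line, so it has a vertex $u$. This vertex solves $A''u=\one$ for a nonsingular $r'\times r'$ submatrix $A''$ of $A'$. Then $|\det A''|\,u$ is a perfect integer weighting. By Cramer's rule, its nonzero entries are minors of $A$ up to sign, because $\one$ is a column of $A$. Lemma 1 gives
\begin{equation}\label{eq:support}
K\le r\,p^n\,n^{r/2}.
\end{equation}

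Apply this to the ensemble of Theorem 3. If $r\le n(p-1)$, then $\log(rp^n)\le2n(p-1)$. Taking logarithms in (\ref{eq:support}) yields $r\ge(1-o(1))n(p-1)$.

For the ensemble of Theorem 2, (\ref{eq:support}) gives
\[
N/2\le\log r+n\log(N+1)+(r/2)\log n,
\]
where $N\ge\tow(\lfloor n/3\rfloor-2)$. For large $n$, this forces $r\ge\log N\ge\tow(\lfloor n/3\rfloor-3)$. \done

So far, a pruned vote fails as soon as it loses one instance. The last theorem shows that the order $np$ does not depend on this strict requirement.

\head{Theorem 5.}
There are absolute constants $\varepsilon,c>0$ with the following property. For all large $n$ and all $2\le p\le n$, there is a perfect ensemble such that every nonnegative weighting of accuracy at least $1-\varepsilon$ has at least $cnp$ nonzero weights. Moreover, every subensemble whose majority vote has accuracy at least $1-\varepsilon$ has at least $2^{cn}$ members.

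Proof: \emph{Step 1: a test for equal weights.} There is an absolute integer $C\ge4$ such that, for every $k$ and $L=Ck$, some $H\in\{\pm1\}^{L\times k}$ has this property: for every $x\in\R^k$, at least $L/8$ entries of $Hx$ have absolute value at least $\|x\|_2/2$. Indeed, a uniform sign vector $\xi$ has $\mathbb E\langle\xi,x\rangle^4\le3\|x\|_2^4$. By the Paley--Zygmund inequality, $|\langle\xi,x\rangle|\ge\|x\|_2/2$ with probability at least $3/16$. These events are unions of two half-spaces, so they form a class of VC dimension $O(k)$. By the uniform convergence theorem of \citet{Vapnik71}, some sample of size $Ck$ estimates all their probabilities to within $1/16$. Use it as the rows of $H$.

For even $m\le2k$, split the edges of the cycle on $[m]$ into two perfect matchings, which coincide if $m=2$. A matching and a row $r$ of $H$ define a function $s:[m]\to\{\pm1\}$, by giving the two ends of the $i$th edge the signs $H_{ri}$ and $-H_{ri}$. This gives a list of $2L$ \emph{sign functions}, each summing to zero. Applying the property of $H$ to the differences along each matching, padded with zeros, proves the following.

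\begin{itemize}
\item[(T)] If $u\in\R^m$ satisfies $|\sum_ls(l)u_l|\le\delta$ for all but fewer than $L/8$ of the sign functions, then cyclically adjacent entries of $u$ differ by at most $2\delta$.
\end{itemize}

\emph{Step 2: the ensemble.} Put $k=\lfloor n/(8C+2)\rfloor$. Let $J=1$ if $p<4$. Otherwise let $J$ be the largest even integer at most $\min(p/2,2k)$. Since $p\le n$, we have $Jk=\Omega(np)$. The true class is always $1$. There is one special member, and there are $3^\alpha$ ordinary members of each type
\[
(j,l,\alpha,\sigma)\in[J]\times[2k]\times[k]\times\{\pm1\}.
\]
The instances come in pairs, whose two halves are indexed by $\tau=\pm1$.

\begin{itemize}
\item[(a)] If $J>1$, there is a pair for each sign function $s$ on $[J]$. An ordinary member votes $1$ if $s(j)=\tau$, and $2$ otherwise. The special member votes $1$.
\item[(b)] There is a pair for each sign function $s$ on $[2k]$. An ordinary member votes $2j-1$ if $s(l)=\tau$, and $2j$ otherwise. The special member votes $1$.
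\item[(c)] There is a pair for each $\beta\in[k]$. An ordinary member votes $1$ if $\alpha=\beta$, or if $\alpha>\beta$ and $\sigma=\tau$. Otherwise it votes $2$. The special member votes $2$.
\end{itemize}

This uses at most $8L+2k\le n$ instances. On any remaining instances, everyone is right. In (a) and (b), the ordinary members split evenly among the classes in use, and the special member breaks the tie. In (c), class $1$ leads by $4Jk(3^\beta-\sum_{\alpha<\beta}3^\alpha)-1>0$. So the ensemble is perfect.

\emph{Step 3: weightings with few errors.} Take a nonnegative weighting with fewer than $k/2\le L/8$ errors. Call a pair \emph{good} if both its instances are correct. Let $z$ be the weight of the special member and $t$ the total weight. Let $u_{jl}$ be the total weight of the types beginning with $(j,l)$, and put $t_j=\sum_lu_{jl}$.

For a good pair in (c), adding the two inequalities shows that the weight with $\alpha=\beta$ exceeds $z$ plus the weight with $\alpha<\beta$. More than $k/2$ of these pairs are good, so
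\begin{equation}\label{eq:tiny}
t\ge2^{k/2}z.
\end{equation}
A good pair in (a) gives $|\sum_js(j)t_j|<z$. By (T), $|t_j-t_1|\le2Jz$ for all $j$. This is also true if $J=1$.

For a good pair in (b), put $\delta_j=\sum_ls(l)u_{jl}$. The ordinary members give the classes $2j-1$ and $2j$ the loads $(t_j+\tau\delta_j)/2$ and $(t_j-\tau\delta_j)/2$. Comparing classes $1$ and $2$ on both instances gives $|\delta_1|<z$. In particular, $z>0$. For $j\ge2$, use the instance with $\tau\delta_1\le0$ to get $(t_j+|\delta_j|)/2<t_1/2+z$. Thus $|\delta_j|\le4Jz$ for every $j$. By (T), adjacent entries of $(u_{jl})_l$ differ by at most $8Jz$.

If some $u_{jl}$ were zero, we would have $t_j\le16k^2Jz$, and hence $t=O(k^4)z$. For large $k$, this contradicts (\ref{eq:tiny}). So all $2Jk$ numbers $u_{jl}$ are positive. For a subensemble, $z>0$ means $z=1$, and (\ref{eq:tiny}) gives at least $2^{k/2}$ members. Since $k=\Omega(n)$, the theorem follows. \done

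\section{Discussion}

\subsection{Dataset-level and instance-level counts}

For accuracy on one instance, $W(1,p)=M(1,p)=1$. The factor $p-1$ in Theorem 4 therefore comes entirely from the interaction between instances. In Case 2 of Theorem 3, a few instances limit the weight that the true class can receive on all the others. There every wrong class comes close to winning, and the constraints of the wrong classes take effect.

As a worst-case guarantee for accuracy, the size $p$ proposed by \citet{Bonab19} is thus too small by a factor of order $n$. The dataset-level count of \citet{Wu21} is asymptotically exact over a very wide range, once $np$ is replaced by the affine dimension $n(p-1)$. It fails when $p$ exceeds a tower of height about $n/3$.

\subsection{Scope of the results}

Our upper bounds keep every correct instance. Taking the predictions of the ensemble as the labels, they also apply to pruning that preserves predictions, provided each instance has a unique winner. The lower bounds in Theorems 2--4 concern perfect ensembles, so they remain valid when ties are broken uniformly at random.

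For soft scores, the bound $n(p-1)$ for weighted votes has the same proof, and our examples show that it is asymptotically tight. Unweighted soft votes have no bound at all. With $n=p=2$, take two kinds of classifier, with margin vectors $(1,-1)/(k+1)$ and $(-k,k+1)/(k+1)$. Multiplicities $x,y$ are perfect exactly when $ky<x<(k+1)y$, which requires $x>2k$.

All the results are worst-case statements about a given dataset. The extremal ensembles have very small margins, as the sampling bound in Section 2 shows they must. We make no claim about typical trained ensembles or about accuracy on new data.

\subsection{Answers to the questions}

Question 1: How many members can a weighted vote need?

It never needs more than $n(p-1)$. When $\log^*p=o(n)$, it can need $(1-o(1))n(p-1)$, however the weights are chosen. This includes least squares weights, which may be negative.

Question 2: Above what size is a smaller majority vote always at least as accurate?

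The threshold is $M(n,p)$, which is $n^{(1/2+o(1))n(p-1)}$ in the same range. Theorems 3 and 4 together give
\[
\log M(n,p)\sim\tfrac12\,W(n,p)\log n.
\]
In the worst case, allowing weights reduces the required size exponentially.

Question 3: Do the sizes keep growing with the number of classes?

No. They stay bounded even if the label set is unlimited, as when classifiers give free-form answers. For both schemes, the best bound is a tower of height $n/3+O(1)$.

Question 4: Does a small loss of accuracy help?

Not in general. For $p\le n$ and a small fixed loss, weighted votes can still need $\Omega(np)$ members, and unweighted votes can still need $2^{\Omega(n)}$.

\section{Conclusions}

We have determined how many classifiers a vote can need in order to keep its accuracy. For weighted majority voting, the answer is asymptotic to the dimension of the dataset-level space. For majority voting, this dimension appears in the exponent. When the number of classes is unrestricted, both answers stop at a tower whose height we know up to an additive constant.

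Two problems remain. One is to find sharp asymptotics in the transition range, where $\log^*p$ is proportional to $n$. The other is to determine the size needed by unweighted votes when a constant loss of accuracy is allowed, where our lower bound $2^{\Omega(n)}$ does not match the upper bound of Theorem 1.

\end{document}
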